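\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern,geometry,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\stat}{stat-prox}

\title{When do splitting methods with vanishing stepsizes find multipliers?\\ The exact stepsize range without weak convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
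With vanishing stepsizes, the Primal-Dual Hybrid Gradient (PDHG) and Davis--Yin methods find stationary points of very general nonsmooth nonconvex problems. We ask whether their dual iterates find the corresponding multipliers. Under Clarke regularity alone they need not, even for semialgebraic data. We prove that they do, and that the whole sequence of KKT residuals tends to zero, when the two proximal terms are lower-$C^1$, the forward term is $C^1$, and the stepsizes vary slowly and are coupled as in the convex theory. No weak convexity, error bound or Kurdyka--{\L}ojasiewicz property is used. For PDHG with primal steps of order $k^{-\mu}$ and dual steps of order $k^{\nu}$, we find the exact range: multipliers are recovered on all lower-$C^{1,\beta}$ problems if and only if $\mu(1-\beta)/(1+\beta)<\nu<\mu$, or $\nu=\mu$ and the normalized stepsize product is below $4/3$.
\end{abstract}

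\section{Introduction}

Let $f:\R^p\to\R$ and $g,h:\R^d\to\R$ be locally Lipschitz continuous, and let $L:\R^d\to\R^p$ be a nonzero linear map. For the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\;F(x):=f(Lx)+g(x)+h(x),
\end{equation}
Atenas and Solodov \cite{AS} introduced the following version of the Primal-Dual Hybrid Gradient (PDHG) method \cite{CP}:
\begin{equation}\label{eq:PDHG}
\left\{\begin{aligned}
u^k&=x^k+\theta_k(x^k-x^{k-1}),\\
y^{k+1}&\in\stat_{f/\sigma_k}(Lu^k+z^k/\sigma_k),\\
z^{k+1}&=z^k+\sigma_k(Lu^k-y^{k+1}),\\
x^{k+1}&\in\stat_{\tau_kg}(x^k-\alpha_ks_h^k-\alpha_kL^*z^{k+1}),\qquad s_h^k\in\partial h(x^k).
\end{aligned}\right.
\end{equation}
Here $\partial$ is the Clarke subdifferential and $\stat_\phi=(I+\partial\phi)^{-1}$. Suppose the three functions are Clarke regular and the set of stationary values of $F$ is nowhere dense. It is shown in \cite{AS} that, for bounded iterates, all accumulation points of $\{x^k\}$ are stationary if
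\begin{equation}\label{eq:steps}
\alpha_k\to0,\quad \sum_k\alpha_k=\infty,\quad \tau_k/\alpha_k\to1,\quad \sigma_k\to\infty,\quad 0<\theta_k\le\bar\theta<\infty.
\end{equation}
A parallel result holds for Davis--Yin splitting (DYS) \cite{DY}. Unlike the convex theory, \eqref{eq:steps} imposes no relation between the primal and the dual stepsizes.

This paper is about the dual sequence. We call $(\bar x,\bar z)$ a \emph{KKT pair}, and $\bar z$ a \emph{multiplier}, if
\[
\bar z\in\partial f(L\bar x),\qquad 0\in L^*\bar z+\partial g(\bar x)+\partial h(\bar x).
\]
For which functions and stepsizes are the accumulation points of $\{(x^k,z^k)\}$ KKT pairs? The answer decides whether the usual stopping tests, based on KKT residuals, can be used. The analysis in \cite{AS} views \eqref{eq:PDHG} as a subgradient method. The directions of such a method may oscillate forever, and in general only their averages vanish \cite{BPR}.

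The last assertion of \cite[Theorem 5.1(ii)]{AS} is that, under \eqref{eq:steps}, each primal accumulation point forms a KKT pair with some dual one. The proof given there establishes only the first KKT inclusion. The second can fail already for $F(x)=|x|$; see Example~\ref{ex:large}. This does not affect the primal statements of \cite{AS}.

Other results on nonconvex splitting need more structure or control the residual in a weaker sense. The constant stepsize analyses in \cite{TP,BZ} require one proximal term to be smooth. Lin, Yang, Chen and Ma \cite{LYCM} recently proved KKT convergence of fixed-penalty ADMM with two nonsmooth blocks. They assume uniform prox-regularity, which for their Lipschitz term implies weak convexity, together with a graph subtransversality condition. They also show that convergence can fail without the latter. With small stepsizes, variable smoothing or increasing penalties, the typical guarantees concern the best iterate, an average of the residuals, or a subsequence; see \cite{YMS,BW,Yuan} and \cite[Theorem 2.6]{Tao}.

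We make three contributions. The function classes involved are defined in Section~\ref{s:prelim}.

\paragraph{Multipliers without weak convexity.}
Let $f,g$ be lower-$C^1$, let $h$ be $C^1$, and let $\alpha_{k+1}/\alpha_k\to1$. Suppose $(\theta_k,\alpha_k\sigma_k\|L\|^2)$ tends to any pair of parameters for which the convex PDHG method converges. We show that primal stationarity then forces the whole sequence of KKT residuals to zero (Theorem~\ref{t:B}). The same holds for DYS with momentum (Theorem~\ref{t:DYS}). Arbitrary stationary proximal points and nonsummable errors are allowed. We know of no published result on last-iterate residuals in this generality.

\paragraph{The exact stepsize range.}
Let $\|L\|=1$, $\theta_k=1$, $\tau_k=\alpha_k=\bar\alpha k^{-\mu}$ and $\sigma_k=\bar\sigma k^\nu$, with $\bar\alpha,\bar\sigma>0$. Condition \eqref{eq:steps} says that $0<\mu\le1$ and $\nu>0$. For every $\beta\in[0,1]$, we prove (Theorem~\ref{t:exact}) that multipliers are recovered on all lower-$C^{1,\beta}$ problems if and only if
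\begin{equation}\label{eq:window}
\frac{1-\beta}{1+\beta}\,\mu<\nu<\mu,\qquad\text{or}\qquad \nu=\mu\ \text{ and }\ \bar\alpha\bar\sigma<\frac43 .
\end{equation}
The constant $4/3$ is the one known from the convex case \cite{BUG}. The lower bound on $\nu$ comes from nonconvexity: the further the data are from being weakly convex ($\beta=1$), the faster the dual stepsize must grow.

\paragraph{Clarke regularity is not enough.}
We give a semialgebraic, Clarke regular problem in $\R^2$ on which both methods, with exact proximal steps and $\alpha_k\sigma_k=1$, converge to the minimizer while no dual accumulation point is a multiplier (Example~\ref{ex:regular}).

\medskip
Section~\ref{s:prelim} collects background material. Section~\ref{s:backward} proves two facts about subgradient trajectories traced backward in time. They are applied to PDHG in Section~\ref{s:PDHG} and to DYS in Section~\ref{s:DYS}. Section~\ref{s:sharp} contains the counterexamples and the proof of \eqref{eq:window}.

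\section{Notation and Preliminaries}\label{s:prelim}

\subsection{Variational analysis tools}

We write $S=\{x:0\in\partial F(x)\}$, and $\acc(\{x^k\})$ for the set of accumulation points of a sequence. A \emph{run} of \eqref{eq:PDHG} starts at any index $k_0$, from any $x^{k_0}=x^{k_0-1}$ and $z^{k_0}$. The letter $C$ denotes constants that may change from line to line.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We set $\Omega(r)=r\omega(r)$. Since $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$,
\begin{equation}\label{eq:modulus}
\Omega(r+r')\le4\Omega(r)+4\Omega(r'),\qquad \Omega(r)\le\omega(\ell)\,(\ell+r^2/\ell)\quad\text{for all }\ell>0.
\end{equation}
A locally Lipschitz function $\phi$ is \emph{lower-$C^1$} if on each ball there is a modulus such that
\begin{equation}\label{eq:lower}
\phi(w)\ge\phi(x)+\ip{s}{w-x}-\Omega(\|w-x\|)\qquad\text{for all }s\in\partial\phi(x).
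\end{equation}
This class is due to Spingarn \cite{Sp}; see \cite{DG} for equivalent definitions. It contains all compositions of finite convex functions with $C^1$ maps, and its members are Clarke regular. Adding two copies of \eqref{eq:lower} gives
\begin{equation}\label{eq:submono}
\ip{s-s'}{x-x'}\ge-2\Omega(\|x-x'\|),\qquad s\in\partial\phi(x),\ s'\in\partial\phi(x').
\end{equation}
If one can take $\omega(r)=Cr^\beta$ with $\beta\in(0,1]$, then $\phi$ is \emph{lower-$C^{1,\beta}$} \cite{DM}. The case $\beta=1$ is weak convexity on bounded sets. For $\beta<1$, the function $|x|-|x|^{1+\beta}$ is lower-$C^{1,\beta}$ but is not weakly convex near $0$.

Let $\mathcal P_0$ be the class of problems \eqref{eq:problem} with $f,g$ lower-$C^1$ and $h\in C^1$. For $\beta\in(0,1]$, let $\mathcal P_\beta$ be the subclass with $f,g$ lower-$C^{1,\beta}$ and $\nabla h$ locally $\beta$-H\"older. In these classes, $\partial F(x)=L^*\partial f(Lx)+\partial g(x)+\nabla h(x)$.

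\subsection{The convex method}

For proper, lower semicontinuous, convex $f,g$ and $h=0$, the PDHG method with constant parameters iterates the Lipschitz continuous map $T(\xi,\zeta)=(\xi^+,\zeta^+)$, where
\begin{equation}\label{eq:T}
\xi^+=\prox_{\tau g}(\xi-\tau L^*\zeta),\qquad
\zeta^+=\prox_{\sigma f^*}\big(\zeta+\sigma L(\xi^++\theta(\xi^+-\xi))\big).
\end{equation}
We call a pair of positive numbers $(\theta,\chi)$ \emph{admissible} if the following holds. For every such convex problem on real Hilbert spaces that has a KKT pair, and all $\tau,\sigma>0$ with $\tau\sigma\|L\|^2=\chi$, every orbit of $T$ converges weakly to a KKT pair.

\begin{theorem}[\cite{BUG,Up}]\label{t:convex}
The pair $(\theta,\chi)$ is admissible if $\theta>1/2$ and $\chi<4/(1+2\theta)$. It is also admissible if $0<\theta\le1/2$ and $\chi<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$.
\end{theorem}

\section{Backward subgradient trajectories}\label{s:backward}

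Primal stationarity says that a method makes little progress over long stretches of iterations. To control every single residual, we must also exclude short bursts of speed. The next lemma does this. In it, $X$ is a trajectory traced backward in time and $\varphi$ is the objective along it.

Comparing a trajectory with its own points is familiar from last-iterate analyses such as \cite{SZ}. The packing argument is modeled on Gromov's count of critical points of distance functions \cite{Gr}. Dimension-dependent bounds on the length of descent curves go back to \cite{MP}.

\begin{lemma}\label{l:packing}
Let $0<a\le H$ and $\eps>0$. Let $X:[0,H]\to\R^d$ and $\varphi:[0,H]\to\R$ be continuous and vanish at $0$, and set $q(b)=b^{-2}\int_0^b\varphi$. Suppose that $q(H)\le\eps$ and
\begin{equation}\label{eq:EVI}
\ip{X(b)}{X(c)}-\tfrac12\|X(b)\|^2\le b\varphi(c)-b^2q(b)+\eps b(b+c)
\end{equation}
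for all $b\in[a,H]$ and $c\in[0,H]$. Then $q\le K_d\,\eps$ on $[a,H]$, where $K_d=64^{3^d+1}$.
\end{lemma}

\begin{proof}
Put $v(b)=\|X(b)\|/b$, and note that $bq'(b)=\varphi(b)/b-2q(b)$. Taking $c=0$ and $c=b$ in \eqref{eq:EVI} gives
\begin{equation}\label{eq:qv}
q-\eps\le\tfrac12v^2\le q+bq'+2\eps,\qquad\text{and hence}\qquad bq'\ge-3\eps .
\end{equation}
Suppose $q(b_0)>K_d\eps$ for some $b_0\in[a,H]$. For $i=1,\dots,3^d+1$, let $\lambda_i=64^i\eps$, and let $b_i$ be the first point to the right of $b_0$ at which $q=\lambda_i$. Then $q'(b_i)\le0$, so
\[
\varphi(b_i)\le2\lambda_ib_i,\qquad \lambda_i\le v(b_i)^2\le4\lambda_i .
\]
Let $i>j\ge1$ and $\Lambda=\lambda_i/\lambda_j\ge64$. Then $b_i<b_j$, and \eqref{eq:qv} gives $\lambda_i-\lambda_j\le3\eps\log(b_j/b_i)$. Thus $b_j/b_i\ge e^{\Lambda-1}\ge\Lambda$. By \eqref{eq:EVI} with $b=b_i$ and $c=b_j$,
\[
\frac{\ip{X(b_i)}{X(b_j)}}{\|X(b_i)\|\,\|X(b_j)\|}
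\le\frac{b_iv(b_i)}{2b_jv(b_j)}+\frac{3\lambda_j}{v(b_i)v(b_j)}\le\frac4{\sqrt\Lambda}\le\frac12 .
\]
We have found $3^d+1$ unit vectors at mutual distances at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives a contradiction.
\end{proof}

\begin{proposition}[Sublinear displacement]\label{p:speed}
Let $G>0$, $H_n\to\infty$ and $\eps_n\to0$. Let $X_n:[0,H_n]\to\R^d$ and $\varphi_n:[0,H_n]\to\R$ be $G$-Lipschitz and vanish at $0$, with $\max|\varphi_n|=o(H_n)$. Suppose that, for all $c$ and almost all $r$,
\begin{equation}\label{eq:approx}
\varphi_n(c)\ge\varphi_n(r)+\ip{X_n'(r)}{X_n(c)-X_n(r)}-\eps_n(r+c)-G .
\end{equation}
Then $\limsup_n\|X_n(N)\|\le CN^{5/6}$ for all $N\ge4$, where $C$ depends only on $d$ and $G$.
\end{proposition}

\begin{proof}
Set $a=\sqrt N\le N/2$ and $\eps=2G/a$. For large $n$, integrating \eqref{eq:approx} over $r\in[0,b]$ gives \eqref{eq:EVI}, and $q(H_n)\le\eps$. By \eqref{eq:qv}, Lemma~\ref{l:packing} and $q(a)\ge-G/2$,
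\[
\tfrac12\int_a^Nv^2\le Nq(N)-aq(a)+2\eps N\le C\sqrt N .
\]
Since $X_n$ is $G$-Lipschitz, $v\ge v(N)/2$ on the interval $[N-Nv(N)/(2G),N]\subseteq[a,N]$. So the left-hand side is at least $Nv(N)^3/(16G)$, and $v(N)\le CN^{-1/6}$.
\end{proof}

After rescaling, sublinear displacement will produce an orbit of the convex method with an infinite past. We show that such an orbit does not move.

\begin{proposition}[Slow backward orbits are constant]\label{p:liouville}
Let $f:\R^p\to\R$ and $g:\R^d\to\R$ be convex and globally Lipschitz. Let $T$ be given by \eqref{eq:T} with $\tau=1$ and $(\theta,\sigma\|L\|^2)$ admissible. Suppose the points $w^j=(\xi^j,\zeta^j)$, $j\le0$, satisfy $w^j=Tw^{j-1}$, $\xi^0=0$ and $\|\xi^{-n}\|=o(n)$. Then $w^j$ does not depend on $j$.
\end{proposition}

\begin{proof}
\emph{Step 1: the orbit is bounded.} Put $X_n=\xi^{-n}$, $V_n=X_n-X_{n-1}$ and $F=f\circ L+g$. The vectors $\zeta^{-n}$ are subgradients of $f$, and $V_n\in\partial g(X_{n-1})+L^*\zeta^{-n}$, so both sequences are bounded. By \eqref{eq:T}, $\zeta^{-n}$ is a subgradient at a point within bounded distance of $LX_n$. Therefore
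\begin{equation}\label{eq:delta}
F(\xi)\ge F(X_n)+\ip{V_n}{\xi-X_n}-C\qquad\text{for all }\xi\in\R^d,\ n\ge1.
\end{equation}
Suppose $\{X_n\}$ is unbounded. Assume first that there are $c,R>0$ such that $\ip{V_n}{X_n}\ge c\|X_n\|$ whenever $\|X_n\|\ge R$. Expanding $\|X_n-V_n\|^2$ and enlarging $R$, we get $\|X_n\|\ge\|X_{n-1}\|+c/2$ for these $n$. Once $\|X_n\|$ exceeds $R+\sup_i\|V_i\|$, it thus grows linearly, contrary to hypothesis.

Hence, along a subsequence, $\|X_n\|\to\infty$, $\ip{V_n}{X_n}\le o(\|X_n\|)$ and $X_n/\|X_n\|\to e$. Taking $\xi=0$ in \eqref{eq:delta} gives $F(X_n)\le o(\|X_n\|)$ along it. Now use \eqref{eq:delta} at a fixed index $i$ with $\xi=X_n$, divide by $\|X_n\|$, and pass to the limit. We obtain $\ip{V_i}{e}\le0$ for every $i$. Summing gives $\ip{X_n}{e}\le0$ for every $n$, which contradicts the definition of $e$.

\emph{Step 2: the orbit accumulates at a KKT pair.} Add to $g$ the indicator function of a closed ball containing all $\xi^j$. The points $w^j$ form an orbit of the new map, still denoted by $T$. The new problem has a minimizer, and hence a KKT pair because $f$ is finite. The set $\acc(\{w^{-n}\})$ is nonempty and compact, and $T$ maps it into itself. By admissibility, it contains a KKT pair $w^*$.

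\emph{Step 3: the orbit equals $w^*$.} After translating the variables and adding affine functions to $g$ and $f^*$, we may assume that $w^*=0$, $g\ge g(0)=0$ and $f^*\ge f^*(0)=0$. Fix $j\le0$, and choose integers $n_i\ge0$ with $\|w^{j-n_i}\|\le i^{-2}$ for $i\ge1$.

On the spaces of square-summable sequences in $\R^d$ and $\R^p$, consider the problem in which $g$, $f^*$ and $L$ are replaced by
\[
\sum_i i^2g(\xi_i/i),\qquad \sum_i i^2f^*(\zeta_i/i),\qquad (\xi_i)_i\mapsto(L\xi_i)_i .
\]
These functions are proper, lower semicontinuous and convex, the operator has norm $\|L\|$, and the origin is a KKT pair. The PDHG map is $(w_i)_i\mapsto(i\,T(w_i/i))_i$. By admissibility, the orbit of the square-summable point $(i\,w^{j-n_i})_i$ converges weakly, so it is bounded. The $i$-th block of its $n_i$-th iterate is $i\,w^j$. Hence $w^j=0$.
\end{proof}

\section{Multipliers of the nonconvex PDHG method}\label{s:PDHG}

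For smooth $h$, the optimality conditions of \eqref{eq:PDHG} have the form
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
z^{k+1}&=z^k+\sigma_k(Lu^k-y^{k+1})+\tilde e^k,& z^{k+1}&\in\partial f(y^{k+1}),\\
\rho^k&:=s^{k+1}+\nabla h(x^k)+L^*z^{k+1},& s^{k+1}&\in\partial g(x^{k+1}),\\
x^{k+1}&=x^k-\alpha_k(\rho^k+e^k),& u^k&=x^k+\theta_k(x^k-x^{k-1}),
\end{aligned}\right.
\end{equation}
with $\tilde e^k=0$ and $e^k=(\tau_k/\alpha_k-1)s^{k+1}$. We allow general errors $e^k,\tilde e^k$ in order to cover DYS as well. We call $\rho^k$ the \emph{KKT residual}. Define
\[
\eta_k=\sqrt{\alpha_k\sigma_k},\qquad \ell_k=\sqrt{\alpha_k/\sigma_k},\qquad\text{so that}\qquad \alpha_k=\eta_k\ell_k,\quad\sigma_k=\eta_k/\ell_k .
\]
Informally, a primal-dual oscillation lasts about $1/\eta_k$ iterations and has primal amplitude about $\ell_k$.

\begin{assumption}\label{as:PDHG}
The problem belongs to $\mathcal P_0$, and $\alpha_k\to0$, $\sum\alpha_k=\infty$, $\sigma_k\to\infty$. The sequences $\{x^k\}$ and $\{z^k\}$ in \eqref{eq:scheme} are bounded, and $\acc(\{x^k\})\subseteq S$. One of the following holds.
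\begin{enumerate}
\item[(B)] Balanced stepsizes: $\alpha_{k+1}/\alpha_k\to1$, $e^k\to0$, $\tilde e^k\to0$, $\theta_k\to\theta$ and $\alpha_k\sigma_k\to\kappa>0$, where $(\theta,\kappa\|L\|^2)$ is admissible.
\item[(U)] Unbalanced stepsizes: $\theta_k=1$, $e^k=0$, $\tilde e^k=0$, $\eta_k\to0$, $\omega(\ell_k)=o(\eta_k)$, and
\begin{equation}\label{eq:slow}
\alpha_{k+1}/\alpha_k=1+o(\eta_k^2),\qquad \sigma_{k+1}/\sigma_k=1+o(\eta_k^2).
\end{equation}
\end{enumerate}
Here $\omega$ is a common modulus in \eqref{eq:lower} for $f$ and $g$, and a modulus of continuity of $\nabla h$, on balls containing the points $x^k$, respectively $Lx^k$ and $y^k$.
\end{assumption}

Under this assumption, $x^{k+1}-x^k=O(\alpha_k)$ and $y^{k+1}-Lx^k\to0$. Since $\partial f$ and $\partial g$ have closed graphs,
\begin{equation}\label{eq:KKT}
\rho^k\to0\quad\Longrightarrow\quad\text{every accumulation point of $\{(x^k,z^k)\}$ is a KKT pair.}
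\end{equation}

In both cases, $\{\eta_k\}$ is bounded and \eqref{eq:slow} holds. Hence $\eta_{k+1}^{-2}-\eta_k^{-2}\to0$. It follows that $\eta_k^{-2}=o(k)$, and that $\eta_i/\eta_k\to1$ uniformly for $|i-k|\le K\eta_k^{-2}$, for each fixed $K$. Multiplying the ratios in \eqref{eq:slow}, we get
\begin{equation}\label{eq:frozen}
\alpha_i/\alpha_k\to1,\quad\sigma_i/\sigma_k\to1\qquad\text{uniformly for }|i-k|\le K\eta_k^{-2}.
\end{equation}
In case (U), \eqref{eq:modulus} also gives, uniformly in $r\ge0$,
\begin{equation}\label{eq:absorb}
\Omega(r)\le o(1)\,(\alpha_k+\sigma_kr^2).
\end{equation}

\subsection{The PDHG iterates as an approximate subgradient curve}

\begin{proposition}\label{p:drift}
Let Assumption~\ref{as:PDHG} hold. There is a constant $C$ such that, for every $N\ge4$ and along any sequence of pairs of integers $(k,m)$ with $k\to\infty$ and $m\eta_k\to N$,
\[
\limsup\ \|x^k-x^{k-m}\|/\ell_k\le CN^{5/6}.
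\]
\end{proposition}

\begin{proof}
Let $t_k=\sum_{i<k}\alpha_i$. Divide the indices into consecutive blocks, so that the block starting at $j$ has $\lceil1/\eta_j\rceil$ elements. By \eqref{eq:frozen}, its duration $\sum\alpha_i$ is comparable to $\ell_j$. Let $\hat x$ be the piecewise affine curve with $\hat x(t_j)=x^j$ at the first index of each block. It is Lipschitz, and on each block $-\hat x'$ is the $\alpha_i$-weighted mean of $\rho^i+e^i$. Let $\hat\ell$ be the piecewise affine function with $\hat\ell(t_k)=\ell_k$ for all $k$. By \eqref{eq:slow}, $\hat\ell'(t)\to0$.

\emph{Step 1: an approximate subgradient inequality.} Let $t$ be interior to the block starting at a large index $j$. Write $x=\hat x(t)$ and $\ell=\ell_j$, and let $w$ be any point of the curve. We claim that
\begin{equation}\label{eq:curve}
F(w)\ge F(x)-\ip{\hat x'(t)}{w-x}-C\big(\omega(\|w-x\|)+o(1)\big)\|w-x\|-C\hat\ell(t),
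\end{equation}
where $o(1)\to0$ as $t\to\infty$. For $i$ in the block, $x^i$, $x^{i+1}$ and $u^i$ lie within $C\ell$ of $x$. By \eqref{eq:modulus}, \eqref{eq:lower} and Lipschitz continuity,
\[
(g+h)(w)-(g+h)(x)-\ip{s^{i+1}+\nabla h(x^i)}{w-x}\ge-C\Omega(\|w-x\|)-C\ell .
\]
Fix $\zeta\in\partial f(Lx)$. Adding \eqref{eq:lower} from $Lx$ to $y^{i+1}$ and from $y^{i+1}$ to $Lw$ gives
\[
f(Lw)-f(Lx)-\ip{L^*z^{i+1}}{w-x}\ge E_i-C\Omega(\|w-x\|),
\]
where $E_i=\ip{z^{i+1}-\zeta}{Lx-y^{i+1}}-5\Omega(\|Lx-y^{i+1}\|)$. It suffices to show that the $\alpha_i$-weighted mean of $E_i$ is at least $-C\ell$.

In case (B) this is immediate, because $Lx-y^{i+1}=O(\ell)$. In case (U), we have $Lx-y^{i+1}=(z^{i+1}-z^i)/\sigma_i+O(\ell)$, so \eqref{eq:absorb} yields
\[
E_i\ge\frac{\|z^{i+1}-\zeta\|^2-\|z^i-\zeta\|^2+(1-o(1))\|z^{i+1}-z^i\|^2}{2\sigma_i}-C\ell .
\]
Drop the last square, multiply by $\alpha_i$, and sum by parts. The weights $\alpha_i/\sigma_i=\ell_i^2$ have size and total variation $O(\ell^2)$ on the block. Hence $\sum\alpha_iE_i\ge-C\ell^2$, which proves \eqref{eq:curve}.

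\emph{Step 2: the objective flattens.} We show that
\[
\delta_k:=\max_{0\le r\le1}|F(\hat x(t_k-r))-F(\hat x(t_k))|\to0 .
\]
By the Arzel\`a--Ascoli theorem, every subsequence of the curves $r\mapsto\hat x(t_k-r)$ has a further subsequence converging uniformly to a Lipschitz curve in $S$. Any two points $w,w'$ of that curve satisfy $|F(w)-F(w')|\le C\Omega(\|w-w'\|)$, by \eqref{eq:lower} and stationarity. So $F$ has zero derivative along the curve and is constant on it.

\emph{Step 3: rescaling.} Let $H_k=\sqrt{\delta_k+\ell_k}/\ell_k$, and for $r\in[0,H_k]$ set
\[
X_k(r)=\frac{\hat x(t_k-\ell_kr)-\hat x(t_k)}{\ell_k},\qquad
\varphi_k(r)=\frac{F(\hat x(t_k-\ell_kr))-F(\hat x(t_k))}{\ell_k}.
\]
Then $H_k\to\infty$, $\ell_kH_k\to0$ and $\max|\varphi_k|\le\delta_k/\ell_k=o(H_k)$. Since $\hat\ell(t_k-\ell_kr)\le\ell_k(1+o(1)r)$, inequality \eqref{eq:curve} gives \eqref{eq:approx} for a suitable $G$. The result follows from Proposition~\ref{p:speed}, because $t_k-t_{k-m}=(N+o(1))\ell_k$ and $\hat x(t_i)=x^i+O(\ell_i)$.
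\end{proof}

\subsection{Convergence with balanced stepsizes}

\begin{theorem}\label{t:B}
Let Assumption~\ref{as:PDHG} hold with (B). Then $\rho^k\to0$ and $z^{k+1}-z^k\to0$, and every accumulation point of $\{(x^k,z^k)\}$ is a KKT pair.
\end{theorem}

\begin{proof}
It suffices to prove the two limits along a subsequence of any given subsequence of indices $k$. Define
\[
f_k(\upsilon)=\frac{f(Lx^k+\alpha_k\upsilon)-f(Lx^k)}{\alpha_k},\qquad
g_k(\xi)=\frac{g(x^k+\alpha_k\xi)-g(x^k)}{\alpha_k}+\ip{\nabla h(x^k)}{\xi}.
\]
These functions have a common Lipschitz constant on the balls of radius $1/\alpha_k$. Along a subsequence, they converge locally uniformly to globally Lipschitz functions $f_\infty$ and $g_\infty$.

Under this rescaling, the error in \eqref{eq:lower} at distance $r$ becomes $r\omega(\alpha_kr)\to0$. So any limit of subgradients of $f_k$, taken at points tending to $\upsilon$, defines a global affine minorant of $f_\infty$ that is exact at $\upsilon$. Thus $f_\infty$ is convex, and such limits belong to $\partial f_\infty(\upsilon)$. The same holds for $g_\infty$.

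By a diagonal argument, we may assume that for every $j\le0$ the bounded sequences
\[
\frac{x^{k+j}-x^k}{\alpha_k},\qquad z^{k+j+1},\qquad \frac{y^{k+j+1}-Lx^k}{\alpha_k}
\]
converge to some $\xi^j$, $\zeta^j$ and $\upsilon^j$. Passing to the limit in \eqref{eq:scheme} gives
\begin{gather*}
\xi^{j-1}-\xi^j-L^*\zeta^{j-1}\in\partial g_\infty(\xi^j),\\
\zeta^j=\zeta^{j-1}+\kappa\big(L(\xi^j+\theta(\xi^j-\xi^{j-1}))-\upsilon^j\big)\in\partial f_\infty(\upsilon^j).
\end{gather*}
Hence $(\xi^j,\zeta^j)_{j\le0}$ is an orbit of \eqref{eq:T} for $f_\infty,g_\infty$, with $\tau=1$ and $\sigma=\kappa$. Proposition~\ref{p:drift}, with $m$ fixed and $N=m\sqrt\kappa$, gives $\|\xi^{-m}\|=O(m^{5/6})$. By Proposition~\ref{p:liouville}, the orbit is constant. Thus $\rho^{k-1}\to\xi^{-1}-\xi^0=0$ and $z^{k+1}-z^k\to\zeta^0-\zeta^{-1}=0$ along the subsequence. The last assertion follows from \eqref{eq:KKT}.
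\end{proof}

\subsection{Convergence with unbalanced stepsizes}

When $\eta_k\to0$, an oscillation is damped only over about $\eta_k^{-2}$ iterations, and rescaling cannot detect this. We instead compare the iterates with their own shifts in time, using the metric of He and Yuan \cite{HY}.

\begin{lemma}\label{l:damping}
Let Assumption~\ref{as:PDHG} hold with (U). Then
\[
\max_{1\le m\le1/\eta_k}\Big(\|x^{k+m}-x^k\|/\ell_k+\|z^{k+m+1}-z^{k+1}\|\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Fix $N\ge4$, and write $\alpha,\sigma,\eta,\ell$ for the values at index $k$. Let $M=\lceil N/\eta\rceil$, $n=\lceil N^3/\eta^2\rceil$ and $I=\{k-n,\dots,k-1\}$. The estimates below hold as $k\to\infty$, uniformly in $i\in I$ and $1\le m\le M$, and use \eqref{eq:frozen} freely. The $o(\cdot)$ terms may depend on $N$, but the constants $C$ do not.

\emph{Step 1: an energy inequality.} By \eqref{eq:slow}, the numbers $c_i=\sigma_i/\sigma_{i+m}$ satisfy $c_i=1+o(\eta)$ and $c_{i+1}-c_i=o(\eta^2)$. Likewise, $\alpha_{i+m}/\alpha_i=1+o(\eta)$. Set
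\[
A_i=x^{i+m}-x^i,\qquad B_i=c_iz^{i+m+1}-z^{i+1},\qquad D_i=(A_i,B_i).
\]
In the norm $|(A,B)|^2=\|A\|^2/\ell^2+\|B\|^2$, we have $|D_i|\le CN$.

Subtract the primal updates at $i+m$ and $i$. Since $\omega(CN\ell)=o(\eta)$,
\[
(A_i-A_{i+1})/\alpha_i-L^*B_i=s^{i+m+1}-s^{i+1}+o(\eta).
\]
By \eqref{eq:submono} and $\eta\ell=\alpha$, this gives
\begin{equation}\label{eq:primal}
\big\langle(A_i-A_{i+1})/\alpha_i-L^*B_i,\ A_{i+1}\big\rangle\ge-o(\alpha).
\end{equation}
Subtracting the dual updates, and using $\eta^2/\sigma=\alpha$, gives
\[
Y:=y^{i+m+2}-y^{i+2}=(B_i-B_{i+1})/\sigma_{i+1}+L(2A_{i+1}-A_i)+o(\alpha).
\]
By \eqref{eq:submono}, \eqref{eq:absorb} and $2\eta\|Y\|\le\alpha+\sigma\|Y\|^2$,
\[
\ip{Y}{B_{i+1}}\ge-2\Omega(\|Y\|)-o(\eta)\|Y\|\ge-o(1)(\alpha+\sigma\|Y\|^2).
\]
As $\sigma\ell^2=\alpha$, it follows that
\begin{equation}\label{eq:dual}
\big\langle(B_i-B_{i+1})/\sigma_{i+1}+L(2A_{i+1}-A_i),\ B_{i+1}\big\rangle
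\ge-o(1)\big(\alpha+\|B_{i+1}-B_i\|^2/\sigma\big).
\end{equation}
Consider the quadratic forms
\[
Q_i(A,B)=\sigma\big(\|A\|^2/\alpha_i+\|B\|^2/\sigma_{i+1}-2\ip{LA}{B}\big).
\]
Since $\eta\to0$, we have $Q_i(D)=(1+o(1))|D|^2$. By \eqref{eq:slow}, $Q_{i+1}(D)-Q_i(D)=o(\eta^2)|D|^2$. The sum of the left-hand sides of \eqref{eq:primal} and \eqref{eq:dual}, multiplied by $2\sigma$, equals $Q_i(D_i)-Q_i(D_{i+1})-Q_i(D_{i+1}-D_i)$. Hence
\[
Q_{i+1}(D_{i+1})+\tfrac12|D_{i+1}-D_i|^2\le Q_i(D_i)+o(\eta^2).
\]
Summing over at most $n$ indices, we obtain
\begin{equation}\label{eq:sums}
\sum_{i\in I}|D_{i+1}-D_i|^2\le CN^2,\qquad |D_k|^2\le2\min_{i\in I}|D_i|^2+o(1).
\end{equation}

\emph{Step 2: averaging over the shift.} Let $W_i=(x^i,(\sigma/\sigma_i)z^{i+1})$ and $\Delta_i=W_{i+1}-W_i$. Then $W_{i+m}-W_i=(A_i,(\sigma/\sigma_i)B_i)$, so
\[
|\Delta_{i+m}-\Delta_i|\le2|D_{i+1}-D_i|+o(\eta^2).
\]
Averaging over $m=0,\dots,M-1$, and using convexity and \eqref{eq:sums}, gives
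\[
\sum_{i\in I}\Big|\frac{W_{i+M}-W_i}{M}-\Delta_i\Big|^2\le CN^2 .
\]
By Proposition~\ref{p:drift} and boundedness of $\{z^k\}$, we have $|W_{i+M}-W_i|\le CN^{5/6}$. Therefore
\[
\sum_{i\in I}|\Delta_i|^2\le CN^2+CnN^{5/3}/M^2\le CN^{8/3}.
\]
Now let $m\le1/\eta$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=k-n}^{k-m}|W_{i+m}-W_i|^2\le m^2\sum_{i\in I}|\Delta_i|^2\le CN^{8/3}/\eta^2 .
\]
The sum on the left has at least $N^3/(2\eta^2)$ terms, so $\min_{i\in I}|D_i|^2\le CN^{-1/3}$. By \eqref{eq:sums}, $|D_k|^2\le CN^{-1/3}+o(1)$. Let $k\to\infty$ and then $N\to\infty$.
\end{proof}

\begin{theorem}\label{t:U}
Let Assumption~\ref{as:PDHG} hold with (U). Then $\rho^k\to0$, and every accumulation point of $\{(x^k,z^k)\}$ is a KKT pair.
\end{theorem}

\begin{proof}
Let $m=\lfloor1/(2\eta_k)\rfloor$, $b^k=\nabla h(x^k)+L^*z^{k+1}$ and $\tilde g_k=g+\ip{b^k}{\cdot}$. Lemma~\ref{l:damping}, applied at index $k-m$, shows that uniformly for $k-m\le i\le k$,
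\begin{equation}\label{eq:proxpoint}
x^i=x^k+o(\ell_k),\qquad (x^i-x^{i+1})/\alpha_i=s^{i+1}+b^k+o(1).
\end{equation}
Let $x(\cdot)$ be the piecewise affine curve with $x(t_i)=x^i$ for all $i$, and let $H_k=(t_k-t_{k-m})/\alpha_k\sim1/(2\eta_k)$. For $r\in[0,H_k]$, set
\[
X_k(r)=\frac{x(t_k-\alpha_kr)-x^k}{\alpha_k},\qquad
\varphi_k(r)=\frac{\tilde g_k(x(t_k-\alpha_kr))-\tilde g_k(x^k)}{\alpha_k}.
\]
The first relation in \eqref{eq:proxpoint} gives $\max|\varphi_k|=o(\ell_k/\alpha_k)=o(H_k)$. The second, together with \eqref{eq:lower} and $\|x(t)-x^{i+1}\|\le C\alpha_k$ on $[t_i,t_{i+1}]$, gives \eqref{eq:approx}. By Proposition~\ref{p:speed}, $\limsup_k\|x^{k-n}-x^k\|/\alpha_k\le Cn^{5/6}$ for each fixed $n\ge4$.

Now rescale $\tilde g_k$ and the primal iterates as in the proof of Theorem~\ref{t:B}. By \eqref{eq:proxpoint}, every subsequential limit satisfies $\xi^j=\prox_{g_\infty}(\xi^{j-1})$ for $j\le0$, with $g_\infty$ convex and Lipschitz. Moreover, $\|\xi^{-n}\|=o(n)$. Thus $(\xi^j,0)$ is an orbit of \eqref{eq:T} with $f=0$, $\tau=\theta=1$ and $\sigma=\|L\|^{-2}$, and Proposition~\ref{p:liouville} gives $\xi^{-1}=\xi^0$. Hence $\rho^k\to0$, and \eqref{eq:KKT} completes the proof.
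\end{proof}

\begin{remark}
We comment on the scope of Theorems~\ref{t:B} and~\ref{t:U}.
\begin{enumerate}[(i)]
\item The hypothesis $\acc(\{x^k\})\subseteq S$ is necessary for their conclusions. For \eqref{eq:PDHG}, it follows from the primal part of \cite[Theorem 5.1]{AS} whenever $F(S)$ is nowhere dense, for instance for semialgebraic data.
\item A nonsmooth loss is covered if it is treated proximally. For the phase retrieval model in \cite{AS}, append the measurement vectors to $L$ as rows and include the terms $|y_i^2-b_i|$ in $f$.
\item The iterates identify sparsity in finite time. Suppose $g=\lambda\|\cdot\|_1$, $x^k\to\bar x$, and $|(\nabla h(\bar x)+L^*\bar z)_i|<\lambda$ for every multiplier $\bar z$ at $\bar x$. Then $\rho^k\to0$ gives $|s_i^k|<\lambda$, and hence $x_i^k=0$, for all large $k$.
\end{enumerate}
\end{remark}

\section{Multipliers of the nonconvex DYS method}\label{s:DYS}

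Let $L=I$. After renaming the variables and exchanging $f$ and $g$, the method in \cite[Algorithm 1]{AS} reads
\begin{equation}\label{eq:DYS}
\left\{\begin{aligned}
y^{k+1}&\in\stat_{\tau_k'f}(2w^k-v^k-\alpha_k\nabla h(w^k)),& v^{k+1}&=v^k+y^{k+1}-w^k,\\
x^{k+1}&\in\stat_{\tau_kg}(v^{k+1}),& w^{k+1}&=x^{k+1}+\gamma_k(w^k-w^{k-1}).
\end{aligned}\right.
\end{equation}
Its two proximal steps produce the subgradients
\[
z^{k+1}=\frac{2w^k-v^k-\alpha_k\nabla h(w^k)-y^{k+1}}{\tau_k'}\in\partial f(y^{k+1}),\qquad
s^{k+1}=\frac{v^{k+1}-x^{k+1}}{\tau_k}\in\partial g(x^{k+1}).
\]

\begin{theorem}\label{t:DYS}
Let the problem belong to $\mathcal P_0$. Suppose that $\alpha_k\to0$, $\sum\alpha_k=\infty$, $\gamma_k=o(\alpha_k)$, and that $\tau_k/\alpha_k$, $\tau_k'/\alpha_k$ and $\alpha_{k+1}/\alpha_k$ tend to $1$. Let $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ in \eqref{eq:DYS} be bounded, with $\acc(\{x^k\})\subseteq S$. Then
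\[
z^{k+1}+s^{k+1}+\nabla h(x^k)\to0,\qquad (y^{k+1}-w^k)/\alpha_k\to0,
\]
and every accumulation point of $\{(x^k,z^k)\}$ is a KKT pair.
\end{theorem}

\begin{proof}
The subgradients are bounded and $w^k=x^k+o(\alpha_k)$. Hence
\[
x^{k+1}+\tau_ks^{k+1}=v^{k+1}=x^k-\alpha_k(\nabla h(x^k)+z^{k+1})+o(\alpha_k).
\]
This is the primal update in \eqref{eq:scheme} with $e^k\to0$. In particular, $\nabla h(x^k)-\nabla h(x^{k-1})\to0$. Substituting the same expression for $v^k$ into the definition of $z^{k+1}$ gives
\[
z^{k+1}=z^k+\alpha_k^{-1}(2x^k-x^{k-1}-y^{k+1})+o(1).
\]
So (B) holds with $\sigma_k=1/\alpha_k$ and $\theta=\kappa=1$, and Theorem~\ref{t:B} applies. It gives $x^k-x^{k-1}=o(\alpha_k)$ and $z^{k+1}-z^k\to0$. The last display then yields $y^{k+1}-w^k=o(\alpha_k)$.
\end{proof}

\section{The exact range of stepsizes}\label{s:sharp}

In the examples below, $\tau_k=\alpha_k$, $\theta_k=\theta$, and all proximal subproblems are solved to global optimality. We take $p=1$ and $f=\zeta|\cdot|$ with $\zeta>0$, so that
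\[
z^{k+1}=\proj_{[-\zeta,\zeta]}(z^k+\sigma_kLu^k).
\]

The first three examples share one computation. Let $\{\alpha_k\}$ be a convex sequence decreasing to $0$, such as $\bar\alpha k^{-\mu}$, and put $a_k=\sum_{j\ge0}(-1)^j\alpha_{k+j}$. Then $a_k+a_{k+1}=\alpha_k$. Convexity gives $a_k\ge a_{k+1}$, so $\alpha_k/2\le a_k\le\alpha_k-\alpha_{k+1}/2$. If $Lx^j=(-1)^jAa_j$ for $j=k-1,k$ and some $A>0$, then $Lu^k=(-1)^kA(a_k+\theta\alpha_{k-1})$. So $z^k=(-1)^{k-1}\zeta$ leads to $z^{k+1}=(-1)^k\zeta$, provided that
\begin{equation}\label{eq:flip}
(1+2\theta)A\,\alpha_k\sigma_k\ge4\zeta .
\end{equation}
At the first index, the choice $z^{k_0}=(-1)^{k_0}\zeta$ gives the required value of $z^{k_0+1}$.

\begin{example}[Dual steps too large]\label{ex:large}
Let $d=1$, $L=1$, $\zeta=1$ and $g=h=0$. Suppose $\alpha_k\sigma_k\ge4/(1+2\theta)$ for $k\ge k_0$. By \eqref{eq:flip} with $A=1$, the sequences $x^k=(-1)^ka_k$ and $z^{k+1}=(-1)^k$ form a run. Thus $x^k\to0$ and $\acc(\{z^k\})=\{-1,1\}$, while the only multiplier is $0$.
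\end{example}

\begin{example}[A nonsmooth forward term]\label{ex:h}
Let $d=2$, $Lx=x_1$, $g=0$ and $h(x)=|x_1+x_2|$. Suppose $\inf_k\alpha_k\sigma_k>0$. For small $\zeta$, \eqref{eq:flip} holds with $A=1+\zeta$. Then $x^k=(-1)^ka_k(1+\zeta,1)$ and $z^{k+1}=(-1)^k\zeta$ form a run, with $s_h^k=(-1)^k(1,1)$. Again the only multiplier is $0$. So smoothness of $h$ cannot be dropped from Theorem~\ref{t:B}, even for convex data.
\end{example}

\begin{example}[Clarke regularity is not enough]\label{ex:regular}
Let $d=2$, $Lx=x_1$, $\zeta=3$ and $h=0$. The function $W(t)=-|t|+|t|\max\{1-|t|,0\}^2$ is $C^1$ and nonpositive, with $|W'|\le4/3$. Define the semialgebraic function
\[
g(x)=\max\big\{x_2^2\,W(x_1/x_2^2),\ 2|x_1|-9x_2^2\big\}+x_2^2/4,
\]
where the first entry means $-|x_1|$ when $x_2=0$.

The function $g$ is continuous, and away from the origin it is locally a finite maximum of $C^1$ functions. Its partial derivatives satisfy $|\partial_1g|\le2$ and $|\partial_2g|\le C|x_2|$, and $g(x)=2|x_1|+O(x_2^2)$. So $g$ is locally Lipschitz, $\partial g(0)=[-2,2]\times\{0\}$, and the directional derivative at $0$ is the support function of this set. Thus $g$ is Clarke regular everywhere. Moreover,
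\[
g(x)\ge g_0(x):=-|x_1|+x_2^2/4,\qquad\text{with equality if }x_2^2\le|x_1|\le3x_2^2 .
\]
In particular, $0$ is the unique minimizer of $F$, and its set of multipliers is $[-2,2]$.

Take $\theta=1$, $\alpha_k=1/k$ and $\sigma_k=k$. Let $r_{k+1}=r_k/(1+\alpha_k/2)$, with $r_1>0$ chosen so that $kr_k^2\to1$. Put
\[
x^k=(4(-1)^ka_k,\ r_k),\qquad z^{k+1}=3(-1)^k .
\]
The dual update holds by \eqref{eq:flip} with $A=4$. Since $a_k/\alpha_k\to1/2$, for large $k$ we have $3\alpha_k-4a_k>0$ and $g(x^k)=g_0(x^k)$. The input of the primal proximal step is $((-1)^{k+1}(3\alpha_k-4a_k),r_k)$, and its unique proximal point for $\alpha_kg_0$ is $x^{k+1}$. Because $g\ge g_0$ with equality at $x^{k+1}$, this is also the unique proximal point for $\alpha_kg$.

For large $k_0$, we thus have a run with $x^k\to0$ whose dual accumulation points $\pm3$ are not multipliers. The same $x^k$ form a run of \eqref{eq:DYS}, with $f(y)=3|y_1|$, $\tau_k'=\alpha_k$, $\gamma_k=0$ and $v^{k+1}=x^k-\alpha_k(3(-1)^k,0)$. Indeed, $(2x^k-v^k)_1=(-1)^k(4a_k+\alpha_{k-1})$ has absolute value at least $3\alpha_k$.
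\end{example}

The last example shows that the condition $\omega(\ell_k)=o(\eta_k)$ in (U) cannot be weakened to $\omega(\ell_k)=O(\eta_k)$.

\begin{proposition}[Dual steps too small]\label{p:small}
Let $0<\beta<1$, $\theta=1$, $\alpha_k=\bar\alpha k^{-\mu}$ and $\sigma_k=\bar\sigma k^\nu$, where $0<\mu\le1$ and $0<\nu\le\mu(1-\beta)/(1+\beta)$. There is a problem in $\mathcal P_\beta$, with $d=1$ and $L=1$, whose only KKT pair is $(0,0)$, and a bounded run with $x^k\to0$ and $z^k\not\to0$.
\end{proposition}

\begin{proof}
Take $\zeta=2$, $g=0$ and $h'=-\psi$, where $\psi(x)=\sign(x)\min\{|x|,1\}^\beta$. The only KKT pair is $(0,0)$. Choose $k_0$ such that $\alpha_k\sigma_{k+1}<1$ for all $k\ge k_0$, and let $x^{k_0}\ne0$.

We have $|x^{k+1}-x^k|\le3\alpha_k$. For fixed $\eps>0$ and large $k$, the inequality $|x^k|\ge\eps$ forces $z^{k+1}=2\sign(x^k)$, and so $|x^{k+1}|\le|x^k|-\alpha_k$. Hence $x^k\to0$.

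The pair $(x^k,z^{k+1})$ never vanishes. Indeed, if $x^{k+1}=z^{k+2}=0$, then $z^{k+1}=\sigma_{k+1}x^k$ and $0=(1-\alpha_k\sigma_{k+1})x^k+\alpha_k\psi(x^k)$. This gives $x^k=z^{k+1}=0$, and by induction $x^{k_0}=0$.

Suppose that $z^k\to0$. Then the projection is eventually inactive and $x^{k+1}-x^k=o(\alpha_k)$. Our stepsizes satisfy \eqref{eq:slow}, and hence \eqref{eq:frozen}. Summing $m=\lceil1/\eta_k\rceil$ dual updates gives
\[
z^{k+m}-z^k=(1+o(1))\,x^k/\ell_k+o(1),
\]
so $x^k=o(\ell_k)$. The upper bound on $\nu$ means that $\sigma_k\ell_k^{1-\beta}$ is bounded. Thus $\sigma_k|x^k|^{1-\beta}\to0$. For large $k$, the even function
\[
R_k(x)=\frac{|x|^{1+\beta}}{1+\beta}-\frac{\sigma_{k+1}}2x^2
\]
is therefore convex and nonnegative on an interval containing $\pm x^k$ and $\pm x^{k+1}$.

With $\lambda_k=z^{k+1}-\sigma_{k+1}x^k$ and $\hat\sigma_k=2\sigma_{k+1}-\sigma_{k+2}\sim\sigma_k$, the iteration becomes
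\[
x^{k+1}=x^k-\alpha_k\lambda_k+\alpha_kR_k'(x^k),\qquad \lambda_{k+1}=\lambda_k+\hat\sigma_kx^{k+1}.
\]
Let $\mathcal E_k(x,\lambda)=\lambda^2+\hat\sigma_k\big(x^2/\alpha_k-x\lambda+R_k(x)\big)$. Direct substitution and convexity give
\[
\mathcal E_k(x^{k+1},\lambda_{k+1})-\mathcal E_k(x^k,\lambda_k)
=\hat\sigma_k\big[R_k(-x^{k+1})-R_k(x^k)+R_k'(x^k)(x^{k+1}+x^k)\big]\ge0 .
\]
Since $\eta_k\to0$, at both of these points $\mathcal E_k(x,\lambda)\ge\frac12(x^2/\ell_k^2+\lambda^2)>0$ for large $k$.

Because $0<\nu<\mu$, the sequences $\hat\sigma_k$ and $\hat\sigma_k(1/\alpha_k-\sigma_{k+1}/2)$ are eventually increasing, and $\hat\sigma_{k+1}-\hat\sigma_k=O(\sigma_k/k)$. Hence
\[
\mathcal E_{k+1}(x,\lambda)-\mathcal E_k(x,\lambda)\ge-\frac{C\sigma_k}{k}|x\lambda|\ge-\frac{C\eta_k}{k}\big(x^2/\ell_k^2+\lambda^2\big).
\]
Altogether, $\mathcal E_{k+1}(x^{k+1},\lambda_{k+1})\ge(1-C\eta_k/k)\,\mathcal E_k(x^k,\lambda_k)$. Since $\sum\eta_k/k<\infty$, these values stay bounded away from $0$. But $x^k=o(\ell_k)$, $\lambda_k\to0$ and $\sigma_k|x^k|^{1+\beta}=o(\eta_k\ell_k^\beta)$ imply that they tend to $0$. This contradiction shows that $z^k\not\to0$.
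\end{proof}

We can now prove the classification stated in the Introduction.

\begin{theorem}[Exact stepsize range]\label{t:exact}
Let $\beta\in[0,1]$, $\theta_k=1$, $\tau_k=\alpha_k=\bar\alpha k^{-\mu}$ and $\sigma_k=\bar\sigma k^\nu$, with $0<\mu\le1$ and $\nu,\bar\alpha,\bar\sigma>0$. Consider all problems in $\mathcal P_\beta$ with $\|L\|=1$, and all runs of \eqref{eq:PDHG} for which $\{(x^k,z^k)\}$ is bounded and $\acc(\{x^k\})\subseteq S$. The following are equivalent.
\begin{enumerate}[(i)]
\item In every such run, $\rho^k\to0$.
\item In every such run, all accumulation points of $\{(x^k,z^k)\}$ are KKT pairs.
\item Condition \eqref{eq:window} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) follows from closedness of the subdifferential graphs, as in \eqref{eq:KKT}.

Assume (iii). If $\nu=\mu$, then (i) follows from Theorems~\ref{t:convex} and~\ref{t:B}. Otherwise $\beta>0$ and $\eta_k^2=\bar\alpha\bar\sigma k^{\nu-\mu}\to0$. Condition \eqref{eq:slow} holds because $\mu-\nu<1$. The condition $\ell_k^\beta=o(\eta_k)$ reads $\beta(\mu+\nu)>\mu-\nu$, which is the lower bound in \eqref{eq:window}. So Theorem~\ref{t:U} gives (i).

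Finally, suppose (iii) fails. If $\nu\ge\mu$, then $\alpha_k\sigma_k\ge4/3$ for large $k$, and Example~\ref{ex:large} contradicts (ii). If $\nu<\mu$, then $\nu\le\mu(1-\beta)/(1+\beta)$, which forces $\beta<1$. For $\beta>0$, Proposition~\ref{p:small} contradicts (ii). For $\beta=0$, apply that proposition with the exponent $\beta'=(\mu-\nu)/(\mu+\nu)$ and use $\mathcal P_{\beta'}\subseteq\mathcal P_0$.
\end{proof}

\begin{remark}
Our arguments give no rate for $\rho^k$, and they do not assert convergence of $\{(x^k,z^k)\}$ when there are several KKT pairs. In the regime $\alpha_k\sigma_k\to0$, the cases $\theta\ne1$ and nonsmooth $h$ are left open.
\end{remark}

\end{document}
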